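# The Length of Inertial Bregman Proximal Gradient Iterates When the Kernel Has an Unbounded Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterates of the inertial Bregman proximal gradient algorithm are known to have finite length under the Kurdyka–Łojasiewicz (KL) property, provided the strongly convex kernel has a locally bounded Hessian. We ask whether this bound is needed on convex problems. It is not needed if the objective satisfies a very weak growth condition. In general it is needed, already in the plane. We construct a convex KL objective with Lipschitz gradient, and a strongly convex kernel that is twice differentiable everywhere and $C^\infty$ outside one point, for which the iterates converge but have infinite length. The gradient of the kernel can have any prescribed modulus of continuity weaker than Lipschitz, so Lipschitz continuity is the exact threshold. It also follows that curves which are self-contracted for a Bregman distance need not be rectifiable.

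## 1 Introduction

Consider the composite problem
$$\inf\{\Psi(x):=f(x)+g(x):x\in\mathbb R^d\},\tag{P}$$
where $f$ is differentiable and $g$ is lower semicontinuous. The Bregman proximal gradient (BPG) algorithm [2, 7, 14] compares $f$ with a convex kernel $h$, and so does without a Lipschitz constant for $\nabla f$. Zhang, Zhang and Peng [21] added to it the Euclidean heavy-ball term of iPiano [17]. Their algorithm, iBPG, limits the inertia through a *lower* bound $\sigma$ on the curvature of $h$. Their proof that $\sum_k\|x^{k+1}-x^k\|<\infty$ uses the KL property and also a local *upper* bound on $\nabla^2h$, which plays no part in the algorithm. A similar hypothesis appears in [7].

Is the upper bound needed when the problem is convex? There are good reasons to expect that it is not.

Euclidean gradient curves and proximal gradient sequences of convex functions are self-contracted: their distance to any later point is nonincreasing. This bounds their length by a dimensional constant times the initial distance to a solution [15, 9, 13, 3]. After a linear change of variables, BPG with any quadratic kernel therefore has length at most $C_d\sqrt{D_h(x^*,x^0)/\sigma}$, however large $\nabla^2h$ is. Bounded self-contracted curves also have finite length for every norm on $\mathbb R^d$, even a nonsmooth or asymmetric one [19], and in compact subsets of Riemannian manifolds [11]. In the plane, a much weaker cone condition is enough [10].

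The closest negative results have other causes. Bolte and Pauwels [6] found a nonconvergent mirror descent sequence for a kernel defined on a square. There $\nabla h(x^k)$ is unbounded and the iterates approach the boundary. Ryu [18] showed that Nesterov's flow, whose friction vanishes, can have infinite length. For recent positive results on Bregman iterates, see [8]. We know of no earlier convex example of infinite length for BPG with a kernel that is differentiable on the whole space.

**Outline and Contributions.** Section 2 fixes the definitions, and Section 3 recalls iBPG and the theorem of [21]. In Section 4.1 we prove finite length for every strongly convex $C^1$ kernel under a growth condition that all convex semialgebraic problems in our setting satisfy. Section 4.2 contains the main result, Theorem 2. It shows that convexity and the KL property together cannot replace the Hessian bound, even if the bound fails at a single point and by an arbitrarily small margin. The result covers BPG as well as iBPG. Proofs are given in the Appendix.

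## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B_r(x)$ for the closed ball of radius $r$ about $x$, and $B_r=B_r(0)$. The limiting subdifferential is denoted by $\partial$.

**Definition 1.** A proper lower semicontinuous function $F$ has the *KL property* at $\bar x$ if there are $\eta>0$ and a continuous concave $\psi:[0,\eta)\to[0,\infty)$, with $\psi(0)=0$ and with $\psi'$ continuous and positive on $(0,\eta)$, such that
$$\psi'(F(x)-F(\bar x))\operatorname{dist}(0,\partial F(x))\ge1$$
for all $x$ near $\bar x$ with $0<F(x)-F(\bar x)<\eta$.

We will use the following sufficient condition. Let $F(\bar x)=0$, and suppose that an increasing homeomorphism $\Theta$ of $[0,\infty)$ satisfies
$$F(x)\le\Theta\big(\operatorname{dist}(0,\partial F(x))\big)\ \text{ near }\bar x,\qquad \int_0^1\frac{\Theta(G)}{G^2}\,dG<\infty.\tag{1}$$
Then $F$ has the KL property at $\bar x$, with
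$$\psi(s)=\int_0^s\frac{dr}{\Theta^{-1}(r)}=\int_0^\infty\frac{\min\{s,\Theta(G)\}}{G^2}\,dG<\infty.$$

### 2.1 Smooth Adaptable Functions

The Bregman distance of a convex $C^1$ kernel $h:\mathbb R^d\to\mathbb R$ is
$$D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle.$$

**Definition 2** ([7]). The pair $(f,h)$ is *$L$-smooth adaptable* ($L$-smad) if $Lh-f$ and $Lh+f$ are convex.

If $h$ is $\sigma$-strongly convex and $\nabla f$ is $L\sigma$-Lipschitz, then $(f,h)$ is $L$-smad.

## 3 Inertial Bregman Proximal Gradient Algorithm

We work in the setting of [21], with a constant inertial parameter.

**Assumption 1.** The kernel $h$ is $C^1$ and $\sigma$-strongly convex on $\mathbb R^d$. The function $f$ is $C^1$ and $(f,h)$ is $L$-smad. The function $g$ is proper and lower semicontinuous. The objective is supercoercive, that is, $\Psi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

**Algorithm (iBPG).** Choose $x^{-1}=x^0$, an inertia $\beta\in[0,1)$ and step sizes $\lambda_k\in(0,1/L]$. With $\Delta^k:=x^k-x^{k-1}$, repeat
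$$x^{k+1}\in\operatorname*{argmin}_x\big\{\lambda_kg(x)+\langle\lambda_k\nabla f(x^k)-\beta\Delta^k,x\rangle+D_h(x,x^k)\big\}.$$

The case $\beta=0$ is BPG. The *length* of a run is $\sum_k\|\Delta^k\|$.

**Assumption 2.** With $\underline\lambda=\inf_k\lambda_k$ and $\bar\lambda=\sup_k\lambda_k$, we have $\underline\lambda>0$ and $\beta<\frac\sigma2(\underline\lambda/\bar\lambda-\underline\lambda L)$.

**Assumption 3.** The maps $\nabla f$ and $\nabla h$ are Lipschitz on bounded sets, and $\nabla^2h$ exists and is bounded on bounded sets.

Let $H_M(x,y)=\Psi(x)+MD_h(x,y)$. The result under examination is the following.

**Theorem A** ([21, Theorem 2]). *Let Assumptions 1–3 hold, and let $\frac{\beta}{\sigma\underline\lambda}<M\le\frac1{\bar\lambda}-L-\frac{\beta}{\sigma\underline\lambda}$. If $H_M$ has the KL property at $(\tilde x,\tilde x)$ for a cluster point $\tilde x$ of a run, then the run has finite length.*

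Both of our theorems use the fact that the Euclidean inertial term telescopes. For $g=0$, put $\phi=h-\frac\beta2\|\cdot\|^2$. Then iBPG reads
$$y^{k+1}=y^k-\lambda_k\nabla f(x^k),\qquad y^k:=\nabla h(x^k)-\beta x^{k-1}=\nabla\phi(x^k)+\beta\Delta^k.\tag{2}$$
Thus, when the steps are short, iBPG behaves like mirror descent with the kernel $\phi$.

## 4 Length Analysis of iBPG

Write $\Psi^*=\min\Psi$ and $\mathcal S=\operatorname{argmin}\Psi$, and set
$$E_k=\Psi(x^k)-\Psi^*+\frac{\beta}{2\underline\lambda}\|\Delta^k\|^2.$$
We begin with two descent estimates. The first is a variant of [21, Lemma 2]. The second adapts an argument of Alvarez and Attouch [1].

**Lemma 1.** *Let Assumptions 1 and 2 hold, with $f$ and $g$ convex. There are $a,C>0$ such that, for all $k\ge1$ and $u\in\mathcal S$,*
$$E_{k+1}+a\|\Delta^{k+1}\|^2\le E_k,\qquad \sum_{j>k}E_j\le C\big(D_h(u,x^k)+E_k\big).\tag{3}$$

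### 4.1 Finite Length under a Growth Condition

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $f$ and $g$ convex. Suppose that, for some $\theta\in(0,1)$ and all $x\notin\mathcal S$ near $\mathcal S$,*
$$\Psi(x)-\Psi^*\ge\exp\big(-\operatorname{dist}(x,\mathcal S)^{-\theta}\big).\tag{4}$$
*Then every run of iBPG has finite length.*

Condition (4) follows from any bound $\Psi-\Psi^*\ge c\operatorname{dist}(\cdot,\mathcal S)^p$ near $\mathcal S$. It therefore holds when $\Psi$ has a KL exponent, and in particular when $\Psi$ is semialgebraic [5]. For such convex problems, Assumption 3 can be dropped entirely.

### 4.2 Infinite Length under the KL Property

The KL property itself cannot take the place of (4).

**Theorem 2.** *Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(r)/r\to\infty$ as $r\downarrow0$. There are $\phi,f:\mathbb R^2\to\mathbb R$ such that the following hold for every $\beta\in[0,1)$, with $h=\phi+\frac\beta2\|\cdot\|^2$ and $g=0$.*

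*(i) The kernel $h$ is $(\beta+\frac12)$-strongly convex, twice differentiable everywhere, and $C^\infty$ outside the origin. For $r=\|x-x'\|>0$,*
$$\|\nabla h(x)-\nabla h(x')\|\le2r+\omega(r).$$

*(ii) The function $f$ is convex and supercoercive, and $0$ is its only minimizer. Its gradient is Lipschitz, and $(f,h)$ is $1$-smad.*

*(iii) The function $f$ has the KL property at $0$, and $H_M$ has it at $(0,0)$ for every $M>0$.*

*(iv) For every sequence $\lambda_k\in(0,1]$ with $\sum_k\lambda_k=\infty$, there is a starting point whose run satisfies*
$$x^k\to0\qquad\text{and}\qquad\sum_k\|x^{k+1}-x^k\|=\infty.$$

Here $L=1$, and $\beta/\sigma$ takes every value in $[0,\frac12)$. Up to scaling, every parameter choice allowed by Assumption 2 is therefore covered. For such a choice, all hypotheses of Theorem A hold except one: $\nabla^2h$ is unbounded near the origin, or equivalently, $\nabla h$ is not Lipschitz there. We can still make $\nabla h$ locally Hölder of every order less than one.

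We now describe the construction. We look for a curve $X$ whose dual curve $Y=\nabla\phi(X)$ satisfies $\langle Y'(t),X(s)-X(t)\rangle\ge0$ for $s\ge t$. This allows $Y'(t)$ to be the inner normal of a convex sublevel set containing the rest of the curve. The key step is one-dimensional.

**Definition 3.** A *profile* is a pair $(W,v)$ of $C^\infty$ functions on $\mathbb R$ such that $W(0)=0$, $W'>0$, $v$ is $1$-periodic and vanishes near the integers, and $w=W\circ v$ satisfies
$$v'(t)\big(w(s)-w(t)\big)\ge-(s-t)\qquad(s\ge t).\tag{5}$$
Its *length* is $\int_0^1\sqrt{v'w'}\,dt$.

For $Y=(t,v)$ and $X=(t,w)$, inequality (5) is exactly the condition above. The length of the profile measures the vertical motion in the Hessian metric.

**Lemma 2.** *There are profiles of arbitrarily large length.*

The reason is that an excursion whose ramps take a fraction of order $\rho$ of the time adds length of order $\sqrt\rho$. The remaining time can be filled with small copies of an earlier profile.

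Next, a rapid corrugation of the kernel, in the spirit of Nash [16], turns Hessian length into Euclidean length. The curve $Z$ below is a short companion of $X$, which will give the KL property.

**Lemma 3.** *For every nondegenerate compact interval $I$ there is $\kappa\ge1$ with the following property. For every $\eta>0$ there is $v\in C_c^\infty(\operatorname{int}I)$ such that $|v|\le\eta$ and $Y(t)=(t,v(t))$ satisfies $\|Y'\|\le\kappa$. For this $v$ and every $\varrho>0$, there are $P\in C_c^\infty(\operatorname{int}I\times(-\eta,\eta))$ and a smooth curve $Z$ such that, with $X=Y+\nabla P(Y)$:*

*(a) $\|\nabla P\|\le\eta$ and $\kappa^{-1}\mathrm{Id}\preceq\mathrm{Id}+\nabla^2P\preceq2\,\mathrm{Id}$;*

*(b) $\langle Y'(t),X(s)-X(t)\rangle\ge\frac12(s-t)$ for all real $s\ge t$;*

*(c) $X|_I$ has length greater than $1$;*

*(d) $Z=X$ outside $I$, $Z-X\perp Y'$, $\|Z-X\|<\varrho$ and $\|Z'\|\le2$.*

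It matters that $\kappa$ does not depend on $\eta$. Large curvature can then be confined to scales so small that $\omega$ tolerates it. We line up infinitely many such pieces, as is done with helices in [10].

**Proposition 1.** *Let $\omega$ be as in Theorem 2. There are a function $\phi$, smooth curves $X$ and $Y=(t,v(t))$ on $[-1,0)$, and compact convex sets $K_t$, $t\in[-1,0)$, with these properties.*

*(i) The function $\phi$ is $\frac12$-strongly convex, twice differentiable everywhere, and $C^\infty$ outside $0$. Its gradient has modulus of continuity $r+\min\{\omega(r),\sqrt r\}$.*

*(ii) We have $\nabla\phi(X)=Y$, the curve $X$ has infinite length, and*
$$\langle Y'(t),X(s)-X(t)\rangle\ge\tfrac14(s-t)\qquad(s\ge t).\tag{6}$$

*(iii) We have $0\in\operatorname{int}K_t$, $K_t\subset B_{3|t|}$, and $K_s\subset K_t\subset K_s+B_{3(s-t)}$ for $s\ge t$.*

*(iv) The set $K_t$ lies in the half-plane $\Pi_t=\{u:\langle Y'(t),u-X(t)\rangle\ge0\}$. The two sets coincide in $B_{r(t)}(X(t))$, where $r(\cdot)$ is positive and continuous.*

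Convex functions with prescribed sublevel sets or orbits are built in [4, 6, 12], and [4] relates the KL property to Hausdorff distances between sublevel sets. For our purpose a simple series is enough:
$$f(u)=\frac12\sum_{i\ge0}a_i\operatorname{dist}(u,K_{t_i})^2,\qquad -1=t_0<t_1<\cdots,\quad t_i\uparrow0,\quad a_i>0.\tag{7}$$
We say that a statement holds *for rapidly decreasing weights* if it holds whenever each $a_i$ is below a positive threshold, which may depend on the grid and on $a_0,\dots,a_{i-1}$. Finitely many such statements can be satisfied together.

**Lemma 4.** *For every grid, Theorem 2(ii) and (iii) hold for rapidly decreasing weights.*

**Lemma 5.** *There is a grid for which Theorem 2(iv) holds for rapidly decreasing weights.*

The grid and the thresholds do not depend on $\beta$, $M$ or the step sizes. Theorem 2 therefore follows from Proposition 1(i) and these two lemmas.

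**Corollary 1.** *Let $\omega$ be a concave increasing modulus of continuity. In Assumption 3, replace the conditions on $h$ by these: $\nabla^2h$ exists, and on each bounded set $\nabla h$ has a multiple of $\omega$ as a modulus of continuity. Then Theorem A remains true if and only if $\omega(r)=O(r)$ as $r\downarrow0$. The same equivalence holds within the class of convex problems in the plane.*

**Corollary 2.** *For $\phi$ as above, there is a bounded planar curve $X$ of infinite length with*
$$D_\phi(X(s_3),X(s_2))\le D_\phi(X(s_3),X(s_1))\qquad(s_1\le s_2\le s_3).$$

Thus the theorem of Stepanov and Teplitskaya [19] does not extend from norms to Bregman distances.

**Remark.** For BPG with a constant step size, the plane is the smallest possible dimension. On the line, the iteration map of a convex problem is nondecreasing, so the iterates are monotone. We leave two matters open: whether infinite length can occur for an open set of starting points, and how far (4) can be weakened.

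## Appendix

### A. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Combine the optimality condition for $x^{k+1}$ with convexity of $f$ and $g$, the $L$-smad property and the three-point identity. For $u\in\operatorname{dom}g$ this gives
$$\lambda_k\big(\Psi(x^{k+1})-\Psi(u)\big)\le D_h(u,x^k)-D_h(u,x^{k+1})-(1-\lambda_kL)D_h(x^{k+1},x^k)+\beta\langle\Delta^k,x^{k+1}-u\rangle.\tag{8}$$
Taking $u=x^k$ and using Young's inequality yields the first part of (3), with $a=\frac\sigma2(1/\bar\lambda-L)-\beta/\underline\lambda>0$.

Now let $u\in\mathcal S$ and put
$$V_k=D_h(u,x^k)-\tfrac\beta2\|x^{k-1}-u\|^2+\beta\|\Delta^k\|^2\ \ge\ (\tfrac\sigma2-\beta)\|x^k-u\|^2\ \ge0.$$
We have
$$\langle\Delta^k,x^{k+1}-u\rangle\le\tfrac12\|x^k-u\|^2-\tfrac12\|x^{k-1}-u\|^2+\|\Delta^k\|^2+\tfrac12\|\Delta^{k+1}\|^2,$$
so (8) implies $\underline\lambda E_{k+1}\le V_k-V_{k+1}+2\beta\|\Delta^{k+1}\|^2$. Sum this from $k$ onwards. The bounds $\sum_{j>k}\|\Delta^j\|^2\le E_k/a$ and $V_k\le D_h(u,x^k)+2\underline\lambda E_k$ then give the second part of (3). ∎

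**Proof of Theorem 1.** By (3), the sequence $E_k$ is nonincreasing and summable. Hence $E_k\le1/k$ for large $k$, the run is bounded, and $\operatorname{dist}(x^k,\mathcal S)\to0$. Condition (4) then gives $\operatorname{dist}(x^k,\mathcal S)\le(\log k)^{-1/\theta}$ for large $k$.

Let $u$ be the projection of $x^k$ onto $\mathcal S$. Since $\nabla h$ is bounded on bounded sets, $D_h(u,x^k)=O(\|u-x^k\|)$. Both parts of (3) now give
$$\frac a2\sum_{i\ge2k+2}i\|\Delta^i\|^2\le a\sum_{j>k}\sum_{i>j}\|\Delta^i\|^2\le\sum_{j>k}E_j=O\big((\log k)^{-1/\theta}\big).$$
With $N_m=2^{2^m}$, the Cauchy–Schwarz inequality yields
$$\sum_{N_m\le i<N_{m+1}}\|\Delta^i\|\le\Big(\sum_{N_m\le i<N_{m+1}}\frac1i\Big)^{1/2}\Big(\sum_{i\ge N_m}i\|\Delta^i\|^2\Big)^{1/2}=O\big(2^{m(1-1/\theta)/2}\big).$$
This is summable in $m$ because $\theta<1$. ∎

### B. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** The pair $W(\xi)=\xi$, $v=0$ is a profile. Given a profile $(W,v)$ of length $\Lambda$, and $\rho=1/(2N)$ with an integer $N\ge4$, we construct a profile of length at least
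$$(1-6\rho)\Lambda+\tfrac14\sqrt\rho.\tag{9}$$
This proves the lemma, since a finite supremum $\Lambda^*$ of the lengths would satisfy $6\rho\Lambda^*\ge\sqrt\rho/4$ for arbitrarily small $\rho$.

*Construction.* Let $V$ be smooth and $1$-periodic. It rises monotonically from $0$ to $1$ on the ramp $[\frac12-\rho,\frac12]$ and falls monotonically back to $0$ on the ramp $[1-\rho,1]$. We take $V'$ supported in the interiors of the ramps, with $|V'|\le2/\rho$. Set
$$J=\big([\rho,\tfrac12-2\rho]\cup[\tfrac12+\rho,1-2\rho]\big)+\mathbb Z,\qquad b=\frac\rho{16},\qquad\mu=1+\max|v'|.$$
The set $J$ is at distance $\rho$ from the ramps. For a large multiple $m$ of $2N$, define
$$\tilde v(t)=V(t)+\frac{v(mt)}{\mu m}\mathbf 1_J(t).$$
This function is smooth and $1$-periodic, and it vanishes near the integers. Prescribe
$$\tilde W\Big(i+\frac\xi{\mu m}\Big)=ib+\frac\mu mW(\xi)\quad\big(i\in\{0,1\},\ |\xi|\le1+\max|v|\big),\qquad\tilde W(\xi)=b\xi\quad\big(\tfrac14\le\xi\le\tfrac34\big).$$
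For large $m$, the three domains are disjoint, and their images are disjoint and in the same order. So $\tilde W$ extends to a smooth function on $\mathbb R$ with $\tilde W'>0$.

Put $\tilde w=\tilde W\circ\tilde v$ and $\epsilon=\mu\max|w|/m$. Take $m$ so large that $\epsilon\le\min\{b,\rho^2\}/2$. Any two values of $\tilde w$ then differ by at most $2b$.

*Verification of (5).* Let $T=\tilde v'(t)(\tilde w(s)-\tilde w(t))$ with $s\ge t$. It vanishes unless $t$ lies in $J$ or on a ramp.

First let $t\in J$. If $s-t\le\rho$, let $s'$ be the smaller of $s$ and the right endpoint of the component of $J$ containing $t$. Then
$$T=\tfrac1m v'(mt)\big(w(ms')-w(mt)\big)\ge-(s'-t)\ge-(s-t).$$
If $s-t>\rho$, then $|\tilde v'(t)|\le1$ gives $T\ge-2b\ge-\rho$.

Next let $t$ lie on the rising ramp, so that $0\le\tilde v'(t)\le2/\rho$ and $\tilde w(t)\le b$.

- If $s-t\le\rho$, then $\tilde w$ is nondecreasing on $[t,s]$, and $T\ge0$.
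- If $\rho<s-t\le\frac14$, then $V(s)=1$ and $\tilde w(s)\ge b-\epsilon$. Hence $T\ge-2\epsilon/\rho\ge-\rho$.
- If $s-t>\frac14$, then $T\ge-4b/\rho=-\frac14$.

The falling ramp is symmetric. In every case $T\ge-(s-t)$.

*Length.* On $J$ we have $\tilde v'\tilde w'(t)=v'w'(mt)$, so $J\cap[0,1]$ contributes $(1-6\rho)\Lambda$. Each of the two ramps contributes $\int_0^1\tilde W'(\xi)^{1/2}d\xi\ge\sqrt b/2$. This gives (9). ∎

**Proof of Lemma 3.** Fix $I'=[t_*,t_*+l]\subset\operatorname{int}I$ with $l>0$. Fix also $\chi\in C_c^\infty(\operatorname{int}I)$ with $0\le\chi\le1$ and $\chi=1$ near $I'$.

*Step 1: normalizing a profile.* By Lemma 2 there is a profile $(W_0,v_0)$ of length $2\Lambda$, where
$$l\Big(\frac{\Lambda-1}{4\pi}-1\Big)>1.\tag{10}$$
Put $\bar v=\mu v_0$, $\bar W(\xi)=W_0(\xi/\mu)/(4\mu)$ and $\bar w=\bar W\circ\bar v$. The new profile has length $\Lambda$ and satisfies (5) with right side $-\frac14(s-t)$. For large $\mu$ we also have $|\bar w'|\le1$, and $\bar W'<1$ on the range of $\bar v$.

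There is $p\in C_c^\infty(\mathbb R)$ with
$$p(0)=p'(0)=0,\qquad0<1+p''\le\tfrac54,\qquad\xi+p'(\xi)=\bar W(\xi)\ \text{ near the range of }\bar v.$$
To obtain it, multiply $\bar W'-1$ by a cutoff supported in $\{\bar W'<1\}$ and integrate twice from $0$. The result is affine near $\pm\infty$. Cutting it off at a large scale $R$ changes its second derivative by $O(1/R)$, and only where that derivative was zero.

Put $q=\min(1+p'')$ and $\kappa=\max\{3/q,\,1+\max|\bar v'|\}$.

*Step 2: shrinking it.* Given $\eta$, let $\delta=l/m$ with a large integer $m$. On $I'$ define
$$v(t)=\delta\bar v\Big(\frac{t-t_*}\delta\Big),\qquad w(t)=\delta\bar w\Big(\frac{t-t_*}\delta\Big),$$
and set $v=w=0$ elsewhere. Let
$$\Gamma_0(y)=\tfrac12\|y\|^2+\delta^2\chi(y_1)p(y_2/\delta).$$
Its Hessian is $\operatorname{diag}(1,1+\chi p'')+O(\delta)$. For small $\delta$ we therefore have $\frac q2\mathrm{Id}\preceq\nabla^2\Gamma_0\preceq\frac43\mathrm{Id}$ and $|v|<\eta$. Moreover, the second term of $\Gamma_0$ is supported in $\operatorname{int}I\times(-\eta,\eta)$ and has gradient of norm at most $\eta/2$.

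The curve $X_0=\nabla\Gamma_0(Y)$ equals $(t,w(t))$. Hence
$$\|X_0'\|\le\sqrt2,\qquad\langle Y',X_0'\rangle\ge1,\qquad\langle Y'(t),X_0(s)-X_0(t)\rangle\ge\tfrac34(s-t)\quad(s\ge t).\tag{11}$$
From now on $\delta$ and $v$ are fixed.

*Step 3: corrugation.* Let $\zeta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ near $Y(I')$, and compactly supported in $\operatorname{int}\{\chi=1\}\times(-\eta,\eta)$. For large $\nu$ set
$$S(y)=y_1+\int_0^{y_2}\sqrt{1+p''(\xi/\delta)}\,d\xi,\qquad\Gamma=\Gamma_0-\frac{\zeta\cos(\nu S)}{8\nu^2},\qquad P=\Gamma-\tfrac12\|\cdot\|^2.$$
Uniformly on $\mathbb R^2$,
$$\nabla\Gamma=\nabla\Gamma_0+O(1/\nu),\qquad\nabla^2\Gamma=\nabla^2\Gamma_0+\tfrac18\zeta\cos(\nu S)\nabla S\nabla S^{\top}+O(1/\nu).$$
On the support of $\zeta$ we have $\nabla^2\Gamma_0=\operatorname{diag}(1,1+p'')$, and so $\nabla S\nabla S^\top\preceq2\nabla^2\Gamma_0$. For large $\nu$ it follows that
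$$\tfrac23\nabla^2\Gamma_0\preceq\nabla^2\Gamma\preceq\tfrac43\nabla^2\Gamma_0,\tag{12}$$
and (a) holds.

For (b), note that $X'=\nabla^2\Gamma(Y)Y'$ satisfies $\|X'\|\le2\kappa$ and $\langle Y',X'\rangle\ge\frac23$. Since $Y'$ is uniformly continuous, there is $r_0>0$, independent of $\nu$, such that $\langle Y'(t),X'(\tau)\rangle\ge\frac12$ for $|\tau-t|\le r_0$. This proves (b) for $s-t\le r_0$. For $s-t>r_0$ and large $\nu$, it follows from (11) and $X-X_0=O(1/\nu)$.

For (c), put $\alpha=S\circ Y$. On $I'$ the first coordinate of $X$ is $t+\sin(\nu\alpha)/(8\nu)$, and $|\alpha'-1|=\sqrt{v'w'}$. Changing variables on each component of $\{\alpha'\ne0\}$ and using dominated convergence, we get
$$\lim_{\nu\to\infty}\int_{I'}|\cos(\nu\alpha)|\,|\alpha'|\,dt=\frac2\pi\int_{I'}|\alpha'|\,dt\ge\frac2\pi\,l(\Lambda-1).$$
So (10) gives (c) for large $\nu$.

For (d), let $n=Y'/\|Y'\|$ and $Z=X_0+\langle n,X-X_0\rangle n$. Then $Z-X$ is orthogonal to $n$, is $O(1/\nu)$, and vanishes outside $I$. By (12), $|\langle n,X'-X_0'\rangle|\le\frac13\langle n,X_0'\rangle$. Thus $\|Z'\|\le\frac43\sqrt2+O(1/\nu)\le2$ for large $\nu$. ∎

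### C. Proof of Proposition 1

Replace $\omega(r)$ by $\min\{\omega(r),\sqrt r\}$. Apply Lemma 3 to the intervals $I_n=[-2\cdot4^{-n},-4^{-n}]$, $n\ge1$. We may take the constants $\kappa_n$ nondecreasing. Since $\omega(r)/r\to\infty$, we can choose $\eta_n>0$ with
$$\kappa_n\eta_n\le16^{-n},\qquad\min\{\kappa_nr,2\eta_n\}\le2^{-n}\omega(r)\quad\text{for all }r>0.\tag{13}$$
Take the corresponding functions $v_n$, and put $v=\sum_nv_n$ and $Y=(t,v)$. Define
$$Q(t)=\max_{[-1,t]}\big(\|Y'\|+\|Y''\|\big),\qquad\varrho(t)=\frac18\int_t^0\frac{d\tau}{Q(\tau)}.$$
Then $\varrho$ is positive, decreasing and $\frac18$-Lipschitz, and $\varrho(t)Q(t)\le|t|/8$. Finally, take $P_n$ and $Z_n$ from Lemma 3 with the tolerance $\min_{I_n}\varrho$.

*(i)* The functions $P_n$ are supported in disjoint rectangles. Put $\Gamma=\frac12\|\cdot\|^2+\sum_nP_n$. It is smooth outside $0$, and $\nabla\Gamma(y)=y+O(\|y\|^2)$ by (13). Thus $\Gamma$ is twice differentiable everywhere, with $0\prec\nabla^2\Gamma\preceq2\,\mathrm{Id}$. Its conjugate $\phi=\Gamma^*$ is $\frac12$-strongly convex, and $\nabla\phi=(\nabla\Gamma)^{-1}$.

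The diffeomorphism $\mathrm{id}+\nabla P_n$ fixes every point outside the $n$th rectangle, so it maps that rectangle onto itself. Therefore
$$\nabla\phi=\mathrm{id}+\sum_nR_n,\qquad R_n=(\mathrm{id}+\nabla P_n)^{-1}-\mathrm{id}.$$
Each $R_n$ is smooth, supported in the $n$th rectangle, bounded by $\eta_n$, and $\kappa_n$-Lipschitz. Now (13) gives the modulus of continuity. It also gives $\nabla\phi(x)=x+O(\|x\|^2)$, so $\phi$ is twice differentiable at $0$.

*(ii)* Let $X=\nabla\Gamma(Y)$. On $I_n$ this is the $n$th curve from Lemma 3, and elsewhere it is $(t,0)$. It has infinite length by (c).

Inequality (6) follows from (b) unless $t\in I_n$ and $s\in I_j$ with $j>n$. In that case (b) applies with $(s,0)$ in place of $X(s)$. Since $s-t\ge2\cdot4^{-j}$, the replacement costs at most
$$2\kappa_n\eta_j\le2\cdot16^{-j}\le\tfrac14(s-t).$$
This proves (6). Letting $s\uparrow0$, we also obtain
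$$\langle Y'(t),-X(t)\rangle\ge|t|/4.\tag{14}$$

*(iii)* Let $Z=Z_n$ on $I_n$ and $Z=(t,0)$ elsewhere. Then $Z$ is $2$-Lipschitz and $\|Z(t)\|\le2|t|$. Put $m=(-v',1)/\|Y'\|$, and define
$$\Sigma_t=Z(t)+[-\varrho(t),\varrho(t)]\,m(t),\qquad K_t=\overline{\operatorname{conv}}\Big(B_{\varrho(t)}\cup\bigcup_{t\le s<0}\Sigma_s\Big).$$
These sets decrease with $t$, and $B_{\varrho(t)}\subset K_t\subset B_{3|t|}$. Since $\|m'\|\le Q$, the endpoints of $\Sigma_t$ move with speed at most $2+\frac18+\frac18<3$. Hence $K_t\subset K_s+B_{3(s-t)}$.

*(iv)* By (d), the segment $\Sigma_s$ lies on the boundary of $\Pi_s$ and has $X(s)$ in its relative interior. Each $u\in\Sigma_s$ is thus $X(s)+\xi m(s)$ with $|\xi|\le2\varrho(s)$. For $t\le s$,
$$|\langle Y'(t),m(s)\rangle|=|\langle Y'(t)-Y'(s),m(s)\rangle|\le Q(s)(s-t).$$
Together with (6), this gives $\langle Y'(t),u-X(t)\rangle\ge(\frac14-2\varrho(s)Q(s))(s-t)\ge0$. By (14) we also have $B_{\varrho(t)}\subset\Pi_t$. So $K_t\subset\Pi_t$.

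Finally, $K_t$ contains the triangle with base $\Sigma_t$ and apex $0$, which is nondegenerate by (14). Let $r(t)$ be the distance from $X(t)$ to the union of the lines carrying its other two sides. Within $B_{r(t)}(X(t))$ the triangle coincides with $\Pi_t$, and hence so does $K_t$. ∎

### D. Proof of Lemma 4

Let $\operatorname{pr}_t$ denote the projection onto $K_t$. Require $\sum_ia_i\le\frac12$, and $a_i\le2^{-i}a_{i-1}^2$ for $i\ge1$. Then $f$ is convex, and
$$\nabla f(u)=\sum_ia_i(u-\operatorname{pr}_{t_i}u)$$
is $\frac12$-Lipschitz. The function $f$ grows quadratically and vanishes only on $\bigcap_iK_{t_i}=\{0\}$. This proves Theorem 2(ii).

*Flatness.* Let $\gamma$ be any given positive nondecreasing function on $(0,4]$. For rapidly decreasing weights,
$$\|\nabla f(u)\|\le\gamma(\|u\|)\qquad(0<\|u\|\le4).\tag{15}$$
Indeed, the $i$th term of the gradient has norm at most $4a_i$ and vanishes on $B_{\varrho(t_i)}$. So it is enough that $4a_i\le2^{-i-1}\gamma(\varrho(t_i))$.

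*The KL property of $f$.* Put $G=\|\nabla f(u)\|$, $e_i=\operatorname{dist}(u,K_{t_i})$ and $b_i=3(t_i-t_{i-1})$. Because the sets are nested, the vectors $u-\operatorname{pr}_{t_i}u$ have pairwise nonnegative inner products. Hence $a_ie_i\le G$. Proposition 1(iii) gives $e_i\le e_{i-1}+b_i$. Therefore
$$e_i\le\frac G{a_{i-1}}+\min\Big\{b_i,\frac G{a_i}\Big\}\qquad(i\ge1),$$
and consequently
$$f(u)\le\Theta(G):=\Big(1+\frac1{2a_0}\Big)G^2+\sum_{i\ge1}\min\Big\{a_ib_i^2,\frac{G^2}{a_i}\Big\}.$$
The integral of the $i$th summand against $G^{-2}dG$ over $(0,\infty)$ is $2b_i$, and $\sum_ib_i=3$. So (1) holds for $f$.

*The KL property of $H_M$.* Choose $\gamma$ such that $\nabla^2\phi$ varies by at most $1$ in norm on $B_{\gamma(\|u\|)}(u)$ whenever $0<\|u\|\le4$. This is possible because $\nabla^2\phi$ is uniformly continuous on compact annuli. Impose (15) for this $\gamma$.

The function $H_M$ is differentiable everywhere, with
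$$\nabla H_M(u,u')=\Big(\nabla f(u)+M\big(\nabla h(u)-\nabla h(u')\big),\ M\nabla^2h(u')(u'-u)\Big).$$
Let $G$ now be the norm of this vector, and let $\|u\|<4$. The second component shows that $r:=\|u-u'\|\le2G/M$. There are three cases.

- If $u=0$, then $\nabla f(u)=0$.
- If $u\ne0$ and $r>\gamma(\|u\|)$, then (15) gives $\|\nabla f(u)\|\le2G/M$.
- If $u\ne0$ and $r\le\gamma(\|u\|)$, then $M\|\nabla h(u)-\nabla h(u')\|\le G+Mr\le3G$. The first component then gives $\|\nabla f(u)\|\le4G$.

Proposition 1(i) also gives $D_h(u,u')\le2r^2+r^{3/2}$. Thus, for a constant $C$ depending on $M$,
$$H_M(u,u')\le\Theta(CG)+C\big(G^2+G^{3/2}\big).$$
Every limiting subgradient of $H_M$ is a limit of gradients. By continuity, the inequality persists with $G=\operatorname{dist}(0,\partial H_M(u,u'))$. So (1) holds for $H_M$. ∎

### E. Proof of Lemma 5

We place a narrowing tube around $Y$ and find a run whose dual iterates never leave it. The last step is a discrete form of Ważewski's topological principle [20].

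*Step 1: the tube and the grid.* Since $X$ has infinite length, there are times $s_j\uparrow0$ with $\sum_j\|X(s_{j+1})-X(s_j)\|=\infty$. Fix a positive continuous function $c$ on $[-1,0)$ with $c(s_j)\le2^{-j}$.

Choose a continuous nondecreasing $A\ge1$ on $[-1,0)$ with the following property. Whenever $s\ge-1$, $|s-t|\le1/A(t)$ and $\|u-X(t)\|\le1/A(t)$, we have
$$s<0,\qquad\|Y'(s)\|+|v''(s)|\le A(t),\qquad\|u-X(s)\|\le r(s),$$
$$(s-t)\langle Y'(s),X(s)-X(t)\rangle\ge\tfrac18(s-t)^2.\tag{16}$$
Such a function exists because every large constant works on a compact range of $t$. For (16), use $\langle Y',X'\rangle\ge\frac14$, which follows from (6).

Next choose a positive $C^1$ function $\varepsilon$ with
$$\varepsilon\le\min\Big\{\frac c6,\frac1{64A^2}\Big\},\qquad-\varepsilon'>70A^2\varepsilon.$$
For example, multiply a positive nonincreasing $C^1$ minorant of this minimum by $\exp(-71\int_{-1}^tA^2)$.

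Put $\ell=32A\varepsilon$, so that $2\ell\le1/A$. Take the grid so fine that every interval $[t+\ell(t),t+2\ell(t)]$ contains a grid point. For rapidly decreasing weights,
$$4\sum_{i>j}a_i\le\frac{a_j\,\varepsilon(t_j)^2}{A(t_j)}\qquad\text{for all }j.\tag{17}$$

*Step 2: the direction of the gradient.* Let $\|u-X(t)\|\le3\varepsilon(t)$, and write $-\nabla f(u)=(q_1,q_2)$. We claim that
$$\|u\|\le4|t|,\qquad q_1>0,\qquad|q_2-v'(t)q_1|\le70A(t)^2\varepsilon(t)\,q_1.\tag{18}$$
In this step $A$, $\varepsilon$ and $\ell$ are evaluated at $t$. The first claim follows from $X(t)\in K_t\subset B_{3|t|}$ and $3\varepsilon\le1/A<|t|$.

If $s\ge-1$ and $|s-t|\le2\ell$, the projection of $u$ onto $\Pi_s$ lies in $B_{r(s)}(X(s))$, and hence in $K_s$. Therefore
$$\operatorname{pr}_su-u=\frac{\max\{\langle Y'(s),X(s)-u\rangle,0\}}{\|Y'(s)\|^2}\,Y'(s).$$
If $t-\ell\ge-1$, then (16) shows that the inner product at $s=t-\ell$ is at most $-\ell/8+3A\varepsilon<0$. So $u\in K_{t_i}$ for all $t_i\le t-\ell$. For $s\in[t+\ell,t+2\ell]$, the inner product is at least $\ell/8-3A\varepsilon=A\varepsilon$.

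Let $j$ be the last index with $t_j\le t+2\ell$. Then $t_j\ge t+\ell$, and
$$-\nabla f(u)=\sum_{|t_i-t|\le2\ell}\mu_iY'(t_i)+R,\qquad\mu_i\ge0,\quad\mu_j\ge\frac{a_j\varepsilon}A,\quad\|R\|\le4\sum_{i>j}a_i.$$
Put $\mu=\sum_i\mu_i$. By (17) and the monotonicity of $\varepsilon$ and $A$, we have $\|R\|\le\varepsilon\mu$. Hence $q_1\ge(1-\varepsilon)\mu\ge\frac{63}{64}\mu>0$, and
$$|q_2-v'(t)q_1|\le(2\ell A+A\varepsilon)\mu\le65A^2\varepsilon\mu.$$
This proves (18).

*Step 3: one iteration.* Choose a positive nonincreasing function $\delta$ on $[-1,0)$ such that $t\le t'\le t+\delta(t)$ implies $t'<0$ and
$$\tfrac13\varepsilon(t)+2\delta(t)\le\tfrac12\varepsilon(t'),\qquad\|X(t')-X(t)\|+3\varepsilon(t)\le c(t'),\tag{19}$$
$$|v(t')-v(t)-v'(t)(t'-t)|+70A(t)^2\varepsilon(t)(t'-t)\le\varepsilon(t)-\varepsilon(t').\tag{20}$$
By the choice of $\varepsilon$, every small constant works on a compact range of $t$, so such a function exists. Impose (15) with $\gamma(s)=\delta(-s/4)$. Then $\|\nabla f(u)\|\le\delta(t)$ whenever $\|u\|\le4|t|$. This is the last condition on the weights.

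Now fix $\beta$ and the step sizes. Write the dual iterate in (2) as $y^k=(\tau_k,v(\tau_k)+e_k)$. Call the index $k$ *good* if
$$\tau_k\in[-1,0),\qquad|e_k|\le\varepsilon(\tau_k),\qquad\|\Delta^k\|\le\tfrac12\varepsilon(\tau_k).$$
Let $k$ be good. Then $\|\nabla\phi(x^k)-Y(\tau_k)\|\le\frac32\varepsilon(\tau_k)$, and strong convexity of $\phi$ gives
$$\|x^k-X(\tau_k)\|\le3\varepsilon(\tau_k).\tag{21}$$
So (18) applies at $x^k$, and $\|y^{k+1}-y^k\|\le\delta(\tau_k)$. By (18) and (20),
$$\tau_k<\tau_{k+1}\le\tau_k+\delta(\tau_k)<0,\qquad|e_{k+1}-e_k|\le\varepsilon(\tau_k)-\varepsilon(\tau_{k+1}).\tag{22}$$
Furthermore, $\nabla h(x^{k+1})-\nabla h(x^k)=y^{k+1}-y^k+\beta\Delta^k$. Since $h$ is $(\beta+\frac12)$-strongly convex and $\beta<1$, inequality (19) gives
$$\|\Delta^{k+1}\|\le\tfrac23\|\Delta^k\|+2\delta(\tau_k)\le\tfrac12\varepsilon(\tau_{k+1}).$$
Thus $k+1$ is good as soon as $|e_{k+1}|\le\varepsilon(\tau_{k+1})$.

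*Step 4: the starting point.* For $\xi\in J_0=[-1,1]$, define $x^0=x^{-1}$ by
$$\nabla\phi(x^0)=Y(-1)+\big(0,\xi\,\varepsilon(-1)\big).$$
The iterates depend continuously on $\xi$. Put $\vartheta_k=e_k/\varepsilon(\tau_k)$, so that $\vartheta_0=\xi$.

Suppose that $J_k$ is a compact interval on which the indices $0,\dots,k$ are good, and that $\vartheta_k(J_k)=[-1,1]$. Then $\vartheta_{k+1}$ is continuous on $J_k$. By (22), it is at least $1$ where $\vartheta_k=1$ and at most $-1$ where $\vartheta_k=-1$. So some compact subinterval $J_{k+1}\subset J_k$ satisfies $\vartheta_{k+1}(J_{k+1})=[-1,1]$, and $k+1$ is good there.

Take $\xi\in\bigcap_kJ_k$. Every index of this run is good, so $\tau_k$ increases. If its limit were negative, then (18), (21) and compactness would bound $q_1$ below by a positive constant along the run. This contradicts $\tau_{k+1}-\tau_k=\lambda_kq_1$ and $\sum_k\lambda_k=\infty$. Hence $\tau_k\uparrow0$, and $x^k\to0$ by (18).

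Let $k_j$ be the last index with $\tau_{k_j}\le s_j$. By (19), (21) and (22), we have $\|x^{k_j}-X(s_j)\|\le c(s_j)\le2^{-j}$. The indices $k_j$ are nondecreasing, so
$$\sum_k\|\Delta^k\|\ge\sum_j\|x^{k_{j+1}}-x^{k_j}\|\ge\sum_j\big(\|X(s_{j+1})-X(s_j)\|-2^{1-j}\big)=\infty.\qquad∎$$

### F. Proofs of Corollaries 1 and 2

For concave $\omega$, the ratio $\omega(r)/r$ is nonincreasing. If it stays bounded as $r\downarrow0$, then $\nabla h$ is Lipschitz on bounded sets, so Assumption 3 holds and Theorem A applies. Otherwise the ratio tends to infinity, and $r=O(\omega(r))$ on bounded intervals. Theorem 2 then gives a convex counterexample in the plane, for instance with $\lambda_k=\frac12$ and $\beta=\frac1{10}$. This proves Corollary 1.

For Corollary 2, take the curve of Proposition 1. By (6),
$$\frac d{dt}D_\phi(X(s),X(t))=-\langle Y'(t),X(s)-X(t)\rangle\le0\qquad(t\le s).\qquad∎$$
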